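# How much video replaces the oracle? Sharp rates for learning an invariant feature from short pieces of codimension-one orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-step learning with group-invariant features, the feature is often expected to come from unlabeled data that move along orbits. We determine how much of such data is needed in a model based on an example of Fraser (2016). An unknown smooth circle action on an annulus has orbits that are graphs, and the label is a threshold of the invariant feature. We assume noise-free data and an invariant marginal, and impose no bound on derivatives. The learner sees $\ell$ labeled points and $m$ unlabeled orbit segments of length $\delta$, of total length $T=m\delta$. We show that the minimax risk is, up to absolute constants,
$$\min\Big\{1,\ \frac1\ell+\frac{\sqrt{\log(2+\min\{T,1/\delta,m/\ell\})}}{T}\Big\}.$$
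Arbitrarily short segments are therefore almost as useful as whole orbits of the same total length. For the analogous actions of tori of dimension at least two, observed in small cubes, the logarithm disappears. Invariance of the marginal cannot be dropped: with a uniform marginal on the annulus, the minimax risk is at least $(1-\delta)/2$ for all $\ell$ and $m$.

## 1 Introduction

A multi-step learner first acquires a representation and then solves its final task in that representation. Fraser (2016) gave a framework for proving that this helps, and illustrated it with unknown circle actions on an annulus. That model has large uniform shattering dimension, so it is hard to learn from labels alone. With an oracle for the invariant feature, only a threshold remains to be learned. In a closing discussion, Fraser points to time-ordered data as a source of such features, an idea developed by Földiák (1991), Wiskott and Sejnowski (2002) and Poggio et al. (2012).

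We ask what it costs to replace the oracle by such data. The question is easy if each recording runs through a whole orbit, since $T$ orbits cut the annulus into $T+1$ ordered bands. It is much less clear for short recordings, which we call *clips*. Without derivative bounds, a clip cannot be extrapolated, and the learner knows only that orbits do not cross. Ranking a point among the clips visible above and below it gives an error of order $T^{-1/2}$. Following a chain of clips around the circle adds a new error at each of about $1/\delta$ hand-overs.

We show that, when the marginal is invariant, almost all of this error can be avoided. The loss relative to whole orbits is the square root of a logarithm, and we determine it for every clip length and all sample sizes.

The closest statistical work we know concerns ranking from noisy comparisons. There Hendrickx et al. (2019) and Chen (2023) relate the error to effective resistances. Chen's bound for $n$ items on a line, compared within range $r$, carries a factor $\sqrt{1+n/r^2}$, which becomes logarithmic on planar grids. Abbe et al. (2018) find a related dependence on dimension in group synchronization. Our comparisons are noiseless, so these results do not apply. They act as hard constraints, and the hidden value becomes an additional spatial dimension. Work on conservation laws, such as Lu et al. (2023), also learns invariants from trajectories, but assumes that each trajectory explores its level set. We know of no earlier rate for the problem studied here.

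The proofs borrow three ideas. Our learner averages over random paths with few intersections, as in Benjamini et al. (1998) and Abbe et al. (2018), although here the paths must be built from the data. Our lower bound is an argument in the style of Mermin and Wagner (1966), and uses an infinitesimal form of the triangular, constraint-preserving deformations of Richthammer (2007) and Miłoś and Peled (2015). Finally, a lemma of Gravin et al. (2023) lets us hide everything but order from the learner.

Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds, and Appendix A treats the uniform marginal.

## 2 Setup and results

Let $J=(\mathbb R/\mathbb Z)^d$, $I=[0,1]$ and $X=J\times I$. The annulus is the case $d=1$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$.

A *chart* is a smooth map $(s,u)\mapsto\varphi_s(u)$ from $J\times I$ to $I$ such that each $\varphi_s$ is an increasing diffeomorphism. It defines an action of $J$ on $X$ and an invariant feature $t$ by
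$$g\cdot(s,\varphi_s(u))=(s+g,\varphi_{s+g}(u)),\qquad t(s,\varphi_s(u))=u .$$
The orbits are graphs over $J$.

**Definition 1.** The model $\mathcal P$ consists of the laws of
$$x=(S,\varphi_S(U)),\qquad y=\mathbf 1\{t(x)\ge\theta\},$$
where $\varphi$ is a chart, $\theta\in(0,1)$, and $S\in J$ and $U\in I$ are independent and uniform.

The marginal $p_X$ is unknown, but it is invariant under the action. In other words, recordings begin at a uniformly random phase.

**Definition 2.** A *clip* of size $\delta\in(0,1]$ is the map $g\mapsto g\cdot x$ on $[0,\delta]^d$, where $x\sim p_X$. Its *span* is $S+[0,\delta]^d\subset J$. The *footage* of $m$ clips is $T=m\delta^d$.

A learner, possibly randomized, receives $m$ clips and $\ell$ labeled points, all independent. Let $\mathcal R(\ell,m,\delta)$ be the minimax probability, over $\mathcal P$, of misclassifying a fresh point.

**Theorem 1.** *For all $\ell,m\ge1$ and $\delta\in(0,1]$,*
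$$\mathcal R(\ell,m,\delta)\asymp\min\Big\{1,\frac1\ell+\frac\kappa T\Big\},\qquad 
\kappa=\begin{cases}\sqrt{\log(2+\min\{T,1/\delta,m/\ell\})},&d=1,\\ 1,&d\ge2.\end{cases}$$

For example, let $d=1$, let the target risk $\varepsilon$ be small, and allow a large constant times $1/\varepsilon$ labels, the order needed even with the oracle. Then the necessary and sufficient footage has order $\varepsilon^{-1}\sqrt{\log(2+\min\{1/\varepsilon,1/\delta\})}$.

The unsupervised step also has a sharp rate of its own. Let $\mathcal F(m,\delta)$ be the minimax value, over $\mathcal P$, of $\mathbb E|\hat t(x)-t(x)|$, where $\hat t$ is built from the clips alone and $x\sim p_X$ is fresh.

**Theorem 2.** *For all $m\ge1$ and $\delta\in(0,1]$,*
$$\mathcal F(m,\delta)\asymp\min\{1,\ m^{-1/2}+\kappa'/T\},$$
*where $\kappa'=\sqrt{\log(2+T)}$ for $d=1$ and $\kappa'=1$ for $d\ge2$.*

Fraser's example has the uniform marginal, which need not be invariant. Let $\mathcal R_{\rm unif}$ be the minimax risk when all charts and thresholds are allowed, but $p_X$ is uniform on $X$.

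**Theorem 3.** *Let $d=1$. For all $\ell,m\geq 1$ and $\delta\in(0,1)$,*
$$\mathcal R_{\rm unif}(\ell,m,\delta)\ge\frac{1-\delta}2,\qquad\text{whereas}\qquad \mathcal R_{\rm unif}(\ell,m,1)\le\frac2{\ell+1}+\frac2{m+1}.$$

## 3 Upper bounds: a two-step learner

### 3.1 The supervised step

Suppose we have a feature $\hat t:X\to\mathbb R$ and a partition of $X$ into $b$ blocks. Sort the labeled points and the test point by block and then by $\hat t$, breaking ties at random. Predict the label of the test point's predecessor, or $0$ if it has none. The analysis is a standard leave-one-out argument.

**Lemma 1.** *If some classifier that thresholds $\hat t$ separately in each block has error $\eta$, then this rule has risk at most $2\eta+2b/(\ell+1)$.*

*Proof.* Along the sorted list, that classifier changes value at most $2b-1$ times. If it errs on $K$ of the $\ell+1$ points, the true labels change at most $2b-1+2K$ times. By exchangeability, the risk is at most $(2b+2\mathbb EK)/(\ell+1)$. Finally, $\mathbb EK=(\ell+1)\eta$. ∎

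### 3.2 The unsupervised step

**Cells.** Put $n=\lceil2/\delta\rceil$ and divide $J$ into cubical cells of side $1/n$, indexed by $z\in(\mathbb Z/n\mathbb Z)^d$. Assign to $z$ the clips that start in cell $z-(1,\dots,1)$. Their spans contain the closure of cell $z$.

Use only a Poisson$(m/2)$ number of clips. This number exceeds $m$ with probability at most $2/m$, and in that case we output $\hat t=0$. This adds at most $2/m\le 2/T$ to either risk, so we may analyze the learner as if its supply were unlimited.

Mark each clip A or B by a fair coin. Put $N=m/(4n^d)$, so that $cT\le N\le T$, and call $Nt$ the *height*. The heights of the A-clips and B-clips assigned to the cells form independent unit-rate Poisson processes $A_z,B_z$ on $[0,N]$. For the analysis, extend each $A_z$ independently to $[0,\infty)$.

**Routes.** Given $x$, we choose a random sequence of adjacent cells $z_0,\dots,z_q$. It starts at the cell below $x$ and ends at a uniform element of a set $W$ of cells, called the *window*.

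- For $d=1$, fix an integer $1\le R\le n/2$. Divide the cells into $\lceil n/R\rceil$ blocks of at most $R$ consecutive cells. The window consists of the $R$ cells following the block of $x$. The route runs forward to a uniform cell of the window.
- For $d\ge2$, there is one block and $W$ contains every cell. Draw $v$ uniformly from $\{0,\dots,n-1\}^d$. The route follows $z_0+\lfloor\lambda v\rfloor$ as $\lambda$ increases from $0$ to $1$, making simultaneous jumps one coordinate at a time.

**Probes.** A probe consists of a route and, independently, a speed $\alpha$ uniform on $[1/4,3/4]$ together with variables $k_j\in\{1,2\}$. Given $\alpha$, the $k_j$ are independent with $\mathbb P(k_j=2)=\alpha$. Set $H_0=Nt(x)$. For $j<q$, let $H_{j+1}$ be the $k_j$-th point of $A_{z_j}$ strictly above $H_j$. The probe's reading is
$$Z=B_{z_q}[0,H_q]-\sum_{j<q}B_{z_j}(H_j,H_{j+1}].$$

Although heights are hidden, $Z$ is observable. At step $j$ the probe sits at a known point over the closed cell $z_j$, with height $\min\{H_j,N\}$. All clips assigned to $z_j$ cross its fiber, in order of height. The probe climbs to the $k_j$-th A-clip, or to the boundary orbit $J\times\{1\}$ if there are too few, and counts the B-clips it passes. It then slides along that clip or boundary to the next cell. In the last cell it counts the B-clips below it.

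Write $\langle\cdot\rangle$ for the average over probes with the clips fixed, and define
$$\hat t(x)=\langle Z\rangle/N .$$
For a fixed route and speed, the probe is a Markov chain on the clips, and its expected reading is a polynomial in $\alpha$. So for fixed $d$ and $T\ge1$, dynamic programming computes $\hat t(x)$ with a number of comparisons and arithmetic operations polynomial in $m$.

### 3.3 Accuracy of the feature

The variance of $\hat t$ is governed by the overlap of two independent probes. We control their routes first and their heights second.

**Lemma 2.** *Two independent routes from the same point can share a cell only at the same index. If $\tau$ is the last such index, then $\mathbb E\log(2+\tau)$ is at most $C\log(2R)$ for $d=1$, and at most $C$ for $d\ge2$.*

*Proof.* The displacement from $z_0$ to $z_j$ lies in $\{0,\dots,n-1\}^d$ and has coordinate sum $j$. This proves the first claim. For $d=1$ we have $\tau<2R$.

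Let $d\ge2$ and suppose $\tau\ge j\ge2d$. The displacement of $z_\tau$ is within sup-distance $1$ of both $\lambda v$ and $\lambda'v'$, for some $\lambda,\lambda'\in[0,1]$. Hence $\lambda'\ge j/(2dn)$, and $v'$ is within sup-distance $a=4dn/j\ge1$ of the line $\mathbb Rv$. Given $v\neq0$, at most $n(5a)^{d-1}$ values of $v'$ qualify. Therefore $\mathbb P(\tau\ge j)\le(20d/j)^{d-1}$, which suffices. ∎

Now fix two routes from $x$ and two speeds with $\Delta=\alpha-\alpha'>0$. Continue each probe forever, using fresh Poisson processes once its route ends. Put $\Gamma_j=H_j-H_j'$.

**Lemma 3.** $\displaystyle\sum_{j\ge0}\mathbb E e^{-|\Gamma_j|/2}\le C/\Delta.$

*Proof.* By the first part of Lemma 2, the Poisson processes used at step $j$ are independent of the past $\mathcal G_j$ of both probes. Given $\mathcal G_j,k_j,k'_j$, the increments $\xi_j=H_{j+1}-H_j$ and $\xi_j'=H'_{j+1}-H'_j$ thus have laws Gamma$(k_j)$ and Gamma$(k_j')$. They may be dependent.

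The difference $\zeta=\xi_j-\xi'_j$ satisfies $\mathbb E[\zeta\mid\mathcal G_j]=\Delta$ and $\mathbb E[\zeta^2e^{|\zeta|/4}\mid\mathcal G_j]\le C_0$, for an absolute constant $C_0\ge2$. Put $\mu=\Delta/C_0\le1/4$. Taylor's formula gives $\mathbb E[e^{-\mu\zeta}\mid\mathcal G_j]\le1-\Delta^2/(2C_0)$, and so
$$\sum_j\mathbb Ee^{-\mu\Gamma_j}\le2C_0/\Delta^2.\tag{1}$$

The convex function $\Phi(a)=\log(1+e^{-a/2})$ satisfies
$$|\Phi'(a)|\le e^{-\mu a},\qquad 0\le\Phi(a)\le e^{-\mu a}/\mu,\qquad\Phi''(a)\ge e^{-|a|/2}/16 .$$
Apply Jensen's inequality conditionally on $k_j,k'_j$, and then Taylor's formula. Since $\mathbb P(k_j\ne k'_j)\ge1/4$,
$$\begin{aligned}\mathbb E[\Phi(\Gamma_{j+1})\mid\mathcal G_j]&\ge\mathbb E[\Phi(\Gamma_j+k_j-k'_j)\mid\mathcal G_j]\\&\ge\Phi(\Gamma_j)-\Delta e^{-\mu\Gamma_j}+ce^{-|\Gamma_j|/2}.\end{aligned}$$
Take expectations and sum over $j$. By (1), $\mathbb E\Phi(\Gamma_j)\to0$, and the middle terms total at most $2C_0/\Delta$ in absolute value. ∎

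Define
$$F(h)=\frac1{|W|}\sum_{z\in W}B_z[0,h].$$
This random function is nondecreasing, and it is the same for all points of a block.

**Proposition 1.** *For every chart and every $x$, with $h=Nt(x)$,*
$$\mathbb E\big(N\hat t(x)-F(h)\big)^2\le\sigma^2,$$
*where $\sigma^2=C\log(2R)$ for $d=1$ and $\sigma^2=C$ for $d\ge2$.*

*Proof.* Since $z_q$ is uniform on $W$, we have $N\hat t(x)-F(h)=\sum_z\int(e_z-f_z)\,dB_z$, where
$$e_z(a)=\big\langle\mathbf 1\{z_q=z,\ h<a\le H_q\}\big\rangle,\qquad f_z(a)=\Big\langle\sum_{j<q}\mathbf 1\{z_j=z,\ H_j<a\le H_{j+1}\}\Big\rangle .$$
These functions depend only on the A-processes, and $\sum_z(e_z-f_z)=0$ by telescoping. Given the A-processes, the error therefore has mean zero and variance at most $2\sum_z\int e_z^2+2\sum_z\int f_z^2$.

Since $e_z\le1/|W|$,
$$\mathbb E\sum_z\int e_z^2\le\frac{\mathbb E(H_q-h)}{|W|}\le\frac{2\max q}{|W|}\le C.$$

By Lemma 2, $\mathbb E\sum_z\int f_z^2$ is at most the expected sum, over $j\le\tau$, of the lengths of $(H_j,H_{j+1}]\cap(H'_j,H'_{j+1}]$ for two independent probes. The $j$-th length is at most $(\xi_j-|\Gamma_j|)^++(\xi_j'-|\Gamma_j|)^+$. Its conditional mean given $\mathcal G_j$ is thus at most $Ce^{-|\Gamma_j|/2}$.

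Given the routes and speeds, Lemma 3 now bounds the expected sum by $C\min\{\tau+1,|\alpha-\alpha'|^{-1}\}$. Averaging over the speeds gives $C\log(2+\tau)$, and Lemma 2 completes the proof. ∎

### 3.4 Proof of the upper bounds in Theorems 1 and 2

Since $F(h)$ has mean $h$ and variance at most $N/|W|$,
$$\mathbb E(N\hat t(x)-h)^2\le\sigma_1^2:=2\sigma^2+2N/|W|.\tag{2}$$
Write $a=|h-N\theta|$. We apply Lemma 1, conditionally on the clips, in one of two ways.

*One threshold.* By (2), the classifier $\mathbf 1\{\hat t\ge\theta\}$ errs at $x$ with probability at most $\min\{1,\sigma_1^2/a^2\}$. Since $h$ is uniform on $[0,N]$, its expected error is at most $4\sigma_1/N$.

*One threshold per block.* The classifier $\mathbf 1\{N\hat t\ge F(N\theta)\}$ errs only if $|N\hat t(x)-F(h)|\ge|F(h)-F(N\theta)|$. The right side is a Poisson$(a|W|)$ variable divided by $|W|$, so it is below $a/2$ with probability at most $e^{-a/8}$. The error probability at $x$ is therefore at most $e^{-a/8}+\min\{1,4\sigma^2/a^2\}$. The expected error is at most $(16+8\sigma)/N$.

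For $d\ge2$ there is one block, and the second bound gives Theorem 1.

For $d=1$, put $\rho=\min\{T,1/\delta,m/\ell\}$ and $R=\max\{1,\lfloor\rho\rfloor\}$. Then $\rho/2\le R\le n/2$ and $\sigma\le C\kappa$. If $\rho=T$, then $\sigma_1\le C\kappa$, and we use the first bound with $b=1$. Otherwise we use the second, with
$$b=\lceil n/R\rceil\le1+6/(\delta\rho)\le7+6\ell/T.$$
In both cases the risk is at most $C(1/\ell+\kappa/T)$.

For Theorem 2, inequality (2) gives $\mathbb E|\hat t(x)-t(x)|\le\sigma_1/N$. If $d\ge2$, then $N|W|=m/4$, and the bound follows. If $d=1$, choose $R$ as above with $\rho=\min\{T,1/\delta\}$. Then $NR\ge c\min\{T^2,m\}$, and the bound follows again. Both minimax risks are trivially at most $1$. ∎

## 4 Lower bounds

### 4.1 Only order is informative

Number the test point $0$, the clips $1,\dots,m$, and the labeled points $m+1,\dots,m+\ell$. We now allow $\ell=0$. Item $i$ has independent uniform coordinates $(S_i,U_i)$, and the span of a single point is $\{S_i\}$. Write $i\sim j$ if the spans of two distinct items meet.

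Let $\mathcal O$ consist of all the $S_i$ and the signs of $U_i-U_j$ for $i\sim j$. Define
$$\mathcal E=\inf_{\hat u}\mathbb E|U_0-\hat u|,$$
where $\hat u$ ranges over functions of $\mathcal O$ and the exact values $U_{m+1},\dots,U_{m+\ell}$.

We use the following result.

**Lemma 4** (Gravin et al., 2023, Lemma 2.4). *For every integer $Q$ and every $\varepsilon'>0$, there are an integer $Q'$ and a random strictly increasing map $\pi:\{0,\dots,Q-1\}\to\{0,\dots,Q'-1\}$ such that the laws of $\pi(E)$ and $\pi(E')$ are within total variation distance $\varepsilon'$ whenever $|E|=|E'|$.*

**Proposition 2.** *We have $\mathcal R\ge\mathcal E$. For $\ell=0$ we also have $\mathcal F\ge\mathcal E$.*

*Proof.* Draw $\theta$ uniformly and reveal it to the learner. For any $\varepsilon>0$ we construct an independent random chart under which every learner has average risk at least $\mathcal E-3\varepsilon$. This proves both claims, because the average risk of $\mathbf 1\{\hat t\ge\theta\}$ is at most $\mathbb E|\hat t(x)-t(x)|$.

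Take a finite smooth partition of unity $(\lambda_k)$ on $J$. Let $\mathcal I_k$ be the set of items whose spans meet the support of $\lambda_k$. Write $U_i=(a_i+w_i)/Q$, with $a_i$ an integer and $w_i\in[0,1)$. Call the sample *good* if:

1. within each $\mathcal I_k$, all spans meet pairwise;
2. the integers $a_0,\dots,a_{m+\ell},\lfloor Q\theta\rfloor$ are distinct, and every $w_i$ lies in $[1/Q,1-1/Q]$.

Disjoint spans are at positive distance. So with small enough supports and large enough $Q$, the sample is good with probability at least $1-2\varepsilon$.

Let the $\pi_k$ be independent copies of the map in Lemma 4, with $\varepsilon'$ equal to $\varepsilon$ divided by the number of indices $k$. For each possible $\pi$, choose a smooth increasing diffeomorphism $\psi_\pi$ of $I$ such that
$$\psi_\pi\Big(\frac{a+w}Q\Big)=\frac{\pi(a)+w}{Q'}\qquad\text{for all }a\text{ and all }w\in[1/Q,1-1/Q].$$
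Our random chart is $\varphi_s=\sum_k\lambda_k(s)\psi_{\pi_k}$.

For a good sample, the learner's whole input, including the test point, is a fixed function of $\theta$, the $S_i$, the $w_i$, the labels, and the array $(\pi_k(a_i))_{k,\,i\in\mathcal I_k}$. In the $k$-th row of this array, replace $a_i$ by the rank of $U_i$ within $\mathcal I_k$, counted from $0$. These ranks are determined by $\mathcal O$. By Lemma 4, the replacement changes the conditional law of the array by at most $\varepsilon$. We obtain a randomized predictor that uses only $\theta$, $\mathcal O$, the labels and the $w_i$.

Now put $U'_i=(a_i+w'_i)/Q$ with fresh uniform $w'_i$. For a good sample, $U'$ and $U$ give the same $\mathcal O$ and the same labels, including the test label. Hence, on the problem defined by $U'$, the predictor's risk exceeds that of the original learner by at most $3\varepsilon$. The $w_i$ are independent of $(S,U',\theta)$, so on that problem they are merely internal randomness.

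Let $G$ be the conditional distribution function of $U_0'$, given the order data of $U'$ and $U'_{m+1},\dots,U'_{m+\ell}$. The predictor's risk is at least
$$\mathbb E\int_0^1\min\{G(\theta),1-G(\theta)\}\,d\theta=\mathbb E|U'_0-\operatorname{median}(G)|\ge\mathcal E.\qquad∎$$

### 4.2 Elementary bounds

**Lemma 5.** *We have $\mathcal E\ge\frac1{4(T+1)}$ and $\mathcal R\ge\frac1{4(\ell+1)}$. If $\ell=0$, then $\mathcal E\ge c/\sqrt m$.*

*Proof.* Condition on everything except $U_0$. If $K$ clips have spans containing $S_0$, then $\hat u$ is constant on each of $K+1$ intervals. If their lengths are $l_j$, its mean error is at least $\sum_j l_j^2/4\ge1/(4(K+1))$. Now use $\mathbb EK=T$ and Jensen's inequality.

For the second bound, take $\varphi_s=\mathrm{id}$ and $\theta$ uniform. The labeled points divide $I$ into $\ell+1$ intervals. The Bayes risk is again one quarter of the sum of their squared lengths.

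For the third, reveal the full order of $U_0,\dots,U_m$. The rank $k$ of $U_0$ is uniform, and the conditional law of $U_0$ is Beta$(k,m+2-k)$. For $k$ in the middle half of its range, this law has density at most $C\sqrt m$. ∎

### 4.3 The logarithm

**Proposition 3.** *Let $d=1$. There is an absolute constant $\rho_0$ such that $\mathcal E\ge c\sqrt{\log\rho}/T$ whenever $\rho_0\le\rho\le T$ and $\rho\ell\le m$.*

We will move the test point by a vector field that preserves everything the estimator sees and has small divergence.

Put $u_i=TU_i$, regarded as a point of the circle $\mathbb R/T\mathbb Z$ with its usual distance. Give each edge $i\sim j$ the length $\operatorname{dist}(u_i,u_j)$. Let $D_i\in[0,\infty]$ be the least length of a path from $0$ to $i$ whose intermediate vertices are clips. Balls for this distance grow at most quadratically.

**Lemma 6.** *For every item $i\ne0$ and every $a\ge0$, $\ \mathbb P(D_i\le a)\le C(1+a)^2/m$.*

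*Proof.* Let $K=\lceil8ea\rceil$. A path with at most $K$ edges and length at most $a$ forces $\operatorname{dist}(S_i,S_0)\le K\delta$ and $\operatorname{dist}(u_i,u_0)\le a$. This has probability at most $4Ka\delta/T=4Ka/m$.

There are at most $m^{k-1}$ possible simple paths from $0$ to $i$ with $k$ edges. Along each, the increments of $(S,u)$ are independent and uniform. So a given path is present and has length at most $a$ with probability at most $(2\delta)^k(2a/T)^k/k!$. The paths with $k>K$ therefore contribute at most $m^{-1}\sum_{k>K}(4ea/k)^k\le1/m$. ∎

*Proof of Proposition 3.* Fix an estimator $\hat u$ and put $r=\rho^{1/3}$. All derivatives are taken in $u=(u_0,\dots,u_m)\in(\mathbb R/T\mathbb Z)^{m+1}$, with the $S_i$ and the labeled values $u_{m+1},\dots,u_{m+\ell}$ fixed. Expectations are over all variables.

*Step 1: a field with small divergence.* For $0\le i\le m$, define
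$$V_i=g(D_i),\qquad g(a)=\Big(1-\frac{\log(1+a)}{\log(1+r)}\Big)^+,\qquad g(\infty)=0 .$$
The field $V$ is Lipschitz and $V_0=1$. Moreover, $V_i=V_j$ whenever $i\sim j$ and $u_i=u_j$.

The lengths of the finitely many simple paths are piecewise affine in $u$. For almost every $u$, all edge lengths are positive, and each finite $D_i$ agrees near $u$ with the length of one fixed shortest path. Every other vertex $j$ on that path has $D_j<D_i$. Thus $\partial_jV_i=0$ unless $j=i$ or $D_j<D_i$. In particular, $\partial_jV_i\,\partial_iV_j=0$ for $i\ne j$. Also $|\partial_iV_i|\le|g'(D_i)|$ for $i\geq 1$.

Parseval's identity on the torus gives $\int\partial_iV_i\,\partial_jV_j=\int\partial_jV_i\,\partial_iV_j$. Hence
$$\mathbb E(\operatorname{div}V)^2=\sum_{i=1}^m\mathbb E(\partial_iV_i)^2\le\frac1{\log^2(1+r)}\sum_{i=1}^m\mathbb E\frac{\mathbf 1\{D_i\le r\}}{(1+D_i)^2}\le\frac C{\log r}.\tag{3}$$
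For the last inequality, Lemma 6 shows that each dyadic range of $1+D_i$ contributes at most $C$ to the sum.

*Step 2: respecting the labeled points and the boundary.* For $0\le i\le m$, let $P_i\subset\mathbb R/T\mathbb Z$ consist of $0$ and the values $u_k$ of the labeled items $k\sim i$. Put
$$D_*=\min_{0\le i\le m}\big(D_i+\operatorname{dist}(u_i,P_i)\big)=\min\Big\{\operatorname{dist}(u_0,0),\ \min_{k>m}D_k\Big\}.$$
By Lemma 6, if $\rho_0$ is large enough,
$$\mathbb P(D_*<2r)\le\frac{4r}T+\frac{C\ell r^2}m\le C\rho^{-1/3}\le\frac14.\tag{4}$$

Near almost every $u$, the function $D_*$ equals the length of a fixed shortest path $0=i_0,\dots,i_p$ plus the distance from $u_{i_p}$ to a fixed point. The values $V_i$ are nonincreasing along this path, so
$$|V\cdot\nabla D_*|\le\sum_{j<p}(V_{i_j}-V_{i_{j+1}})+V_{i_p}=1.$$
Set $\chi=\min\{1,(D_*/r-1)^+\}$ and $\widetilde V=\chi V$. Then (3) gives
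$$\mathbb E|\operatorname{div}\widetilde V|\le\mathbb E|\operatorname{div}V|+1/r\le C/\sqrt{\log r}.\tag{5}$$
If $u_i\in P_i$, then $D_*\le D_i$, so either $V_i=0$ or $\chi=0$. In both cases $\widetilde V_i=0$.

*Step 3: integration by parts.* Cut the torus along the sets $\{u_i\in P_i\}$, and along $\{u_i=u_j\}$ for $i\sim j$. The resulting chambers are convex polytopes in $(0,T)^{m+1}$, and $\hat u$ is constant on each. By Steps 1 and 2, $\widetilde V$ is tangent to every facet.

On each chamber, let $f$ be the real number $u_0-T\hat u$ truncated to $[-w,w]$. Apply the divergence theorem to the Lipschitz field $f\widetilde V$ and sum over chambers. Since $\widetilde V_0=\chi$,
$$\mathbb E\big[\chi\,\mathbf 1\{|u_0-T\hat u|<w\}\big]=-\mathbb E[f\operatorname{div}\widetilde V]\le w\,\mathbb E|\operatorname{div}\widetilde V|.$$
By (5), the right side is at most $1/4$ for $w=c\sqrt{\log r}$. Together with (4), this gives $\mathbb P(|u_0-T\hat u|<w)\le1/2$. Therefore $\mathbb E|U_0-\hat u|\ge w/(2T)$. ∎

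*Proof of the lower bounds in Theorems 1 and 2.* For $d\ge2$, combine Proposition 2 with Lemma 5. For $d=1$, also use Proposition 3. Take $\rho=\min\{T,1/\delta,m/\ell\}$ for Theorem 1, and $\ell=0$, $\rho=T$ for Theorem 2. When $\rho<\rho_0$, the logarithmic factor is bounded and Lemma 5 suffices. ∎

## 5 Conclusion

For measure-preserving torus actions whose orbits are graphs of codimension one, the non-crossing of orbits is enough to learn an invariant feature from arbitrarily short noise-free clips. Footage determines the cost of the first step in classification, up to a square-root logarithm for the circle and up to constants for higher-dimensional tori.

## A The uniform marginal in detail

We prove Theorem 3. The construction starts from Fraser's shattered strips. There, the orbits other than the decision boundary may be chosen freely. We choose them so that a clip reveals nothing about later strips.

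Set $\theta=1/2$ and divide $J$ into intervals $J_k=[(k-1)/K,k/K)$, for $1\le k\le K$. Inside each, take a central closed subinterval of relative length $1-\varepsilon$, its *core*. Let $(\lambda_k)$ be a smooth partition of unity in which $\lambda_k$ equals $1$ on the $k$-th core and is supported between the two neighboring cores.

Fix $1/2=b_0>b_1>\dots>b_K>0$. Choose smooth increasing diffeomorphisms $\psi_k^+,\psi_k^-$ of $I$ with two properties:

- they agree wherever $|u-1/2|\ge b_{k-1}$;
- the image under $\psi_k^\pm$ of $\{u:b_k<\pm(u-1/2)<b_{k-1}\}$ contains $[\varepsilon,1-\varepsilon]$.

Draw independent uniform signs $\omega_k$ and put $\varphi_s=\sum_k\lambda_k(s)\psi_k^{\omega_k}$.

Call $(s,v)\in X$ *regular* if $s$ lies in a core and $v\in[\varepsilon,1-\varepsilon]$. A regular point over $J_k$ has label $1$ exactly when $\omega_k=+$. Consider the event that:

1. the test point, the labeled points and the starting points of the clips are all regular;
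2. the test point lies over some $J_k$ with $(k-2)/K>\delta$ and $k<K$;
3. none of the other points lies over $J_k$.

The marginal is uniform, so all these points are independent of the signs. The probability of the event tends to $1-\delta$ as $K\to\infty$ and $\varepsilon\to0$.

On this event, flipping $\omega_k$ changes the test label and no observed label. It also changes no clip. A clip starting over $J_j$ with $j<k$ has $|t-1/2|>b_j\ge b_{k-1}$, where $\psi_k^+$ and $\psi_k^-$ agree. A clip starting at $s\in J_j$ with $j>k$ has its span inside $[s,1]\cup[0,\delta]$, where $\lambda_k$ vanishes. Every learner therefore errs with conditional probability $1/2$, which proves the lower bound.

For $\delta=1$, let $\hat t(x)$ count the observed orbits at or below $x$. Threshold this feature at the number of observed orbits with $t\le\theta$. An error requires $t(x)$ to be the largest value below $\theta$ among $m+1$ independent values with a common continuous law. This has probability at most $1/(m+1)$, and Lemma 1 with $b=1$ gives the upper bound. ∎

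## B Further discussion

The three quantities inside the logarithm of Theorem 1 have a common informal reading. Measure phase in units of $\delta$ and the feature in units of $1/T$. The clips then have unit density on a cylinder, and uncertainty accumulates as resistance does in a planar network. It stops accumulating when the relevant scale reaches the boundary ($T$), wraps around the circle ($1/\delta$), or reaches the spacing of the labeled points near the decision boundary ($m/\ell$). For $d\ge2$ the network has dimension at least three, and its resistance stays bounded.

Our lower bounds use charts with very large derivatives, so a uniform smoothness bound could allow faster rates. The upper bounds use only exact comparisons within fibers. We have not treated noisy clips, noisy labels, or orbits of higher codimension, where fibers carry no natural order.
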